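# One Component at a Time: Sharp Limits on Sub-Simulation Relations for Gaussian Mixtures with Uncertain Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how conservative it is to couple an uncertain Gaussian mixture to its nominal model component by component. Schön, van Huijgevoort, Haesaert, and Soudjani use this bound to establish sub-simulation relations with zero output deviation. We consider fully observed systems with known dynamics and additive noise in $\mathbb R^d$. The noise has at most $K$ Gaussian components with known weights and covariances, and its means range independently over compact convex sets containing their nominal values. We prove that the largest ratio between the componentwise bound and the optimal probability deviation is, up to universal constants, $\sqrt{1+\log K}$ for $d=1$, $K^{1/4}$ for $d=2$, and $\min\{d,K\}^{1/6}K^{1/3}$ for $d\ge3$. In fixed dimension, the exponent of $K$ therefore stops growing at $d=3$. No separation, conditioning, or smallness assumption is needed. For $N$ such subsystems with independent noises and parameters, the ratio over $H$ steps grows by a further sharp factor $\sqrt{NH}$. Three explicit case studies attain the rates.

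## I. Introduction

A controller that is verified on a nominal model is only useful if its guarantee survives the transfer to the real system. Consider a vehicle whose disturbance has one mode for every combination of road surface, load, and surrounding traffic. The mean of each mode is estimated from data and is known only up to a confidence set. A simple certificate charges each mode for its own worst-case error and adds up the charges. Yet the modes overlap, so probability that leaves a region through one mode may enter it through another. How much of the certified loss is real?

Approximate simulation relations quantify this loss by a probability deviation $\delta$ per time step [3], and sub-simulation relations extend them to parametric uncertainty [2]. Schön *et al.* [1] compose such relations over networks and allow the noise to be a *Gaussian mixture model* (GMM). Their closed-form deviation [1, Thm. 4] pairs each true component with its nominal counterpart. This leaves two questions: how much any other analysis could gain, and which noise models allow that gain. When the $K$ means vary independently, moving one component at a time shows that the gain is at most $K$. Moving a random subset and applying Khintchine's inequality gives $O(\sqrt K)$. We are not aware of a better earlier bound.

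Existing lower bounds on distances between mixtures address different settings. Davies *et al.* [4] treat two components with a common covariance. Heinrich and Kahn [5] and Nguyen *et al.* [6] compare two given mixtures through their parameters, and such bounds necessarily degrade as components merge. Barletta and Dytso [7] show that a mixture of $K$ unit-variance Gaussians has Fisher information of order at least $\log K/K^2$, which concerns one infinitesimal shift shared by all components. Robust synthesis instead calls for the worst case over an uncertainty set, with components that may overlap and have arbitrary shapes.

In this work, we answer both questions up to universal constants for independently uncertain means, with known weights, covariances, and dynamics. The generic rate $\sqrt K$ is attained only when the dimension is at least of order $K$. For every fixed $d\ge3$ the sharp rate is $K^{1/3}$, and it is smaller in the plane and on the line.

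We borrow several tools. Grothendieck's factorization theorem [8] supplies a reference density. We study its Knothe map [9] by adapting the entropy computation behind Talagrand's transport inequality [10]. In low dimension we use a determinant estimate of Gressman [11]. The examples exploit Littlewood–Paley almost orthogonality and the $L^2$ smoothing of the Radon transform [12]. The step from subsystems to networks rests on a theorem of Kontorovich [13].

Sec. II fixes the setting and poses two problems. Sec. III limits the possible improvement. Sec. IV states that this limit is attained and extends it to networks, and Sec. V describes the extremal models. All proofs are in the appendix.

## II. Preliminaries and Problem Statement

We write $\|\cdot\|$ for the Euclidean norm, $e_i$ for the coordinate vectors, and $|A|$ for the Lebesgue measure of a set $A$. The Gaussian density with mean $\mu$ and covariance $\Sigma\succ0$ is $\mathcal N(\cdot|\mu,\Sigma)$. The standard normal density and distribution function are $\phi$ and $\Phi$. For probability densities $p,q$,
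$$\mathrm{TV}(p,q)=\frac12\int|p-q|,\qquad \mathrm{KL}(p\|q)=\int p\log\frac pq,\qquad \chi^2(p\|q)=\int\frac{(p-q)^2}{q}.$$
The letters $c,C$ denote positive universal constants that may change from line to line. The constants $c_d,C_d$ may also depend on $d$.

### A. Systems with uncertain mixture noise

Consider the system on $\mathbb R^d$ given by
$$\mathbf M(\theta):\quad x_{t+1}=f(x_t,u_t)+w_t,\qquad y_t=x_t,$$
where $f$ is measurable and the $w_t$ are i.i.d. with density
$$p_\theta=\sum_k\pi_k\,\mathcal N(\cdot|\mu_k+v_k,\Sigma_k),\qquad \theta=(v_k)_k\in\Theta .$$
The nominal model $\widehat{\mathbf M}=\mathbf M(0)$ has noise density $\hat p=p_0$. The GMM is *homoscedastic* if all $\Sigma_k$ coincide.

**Assumption 1:** The GMM has at most $K$ components. The map $f$, the weights $\pi_k>0$, and the covariances $\Sigma_k$ are known. The uncertainty set is $\Theta=\prod_kB_k$, where each $B_k\subset\mathbb R^d$ is compact, convex, and contains $0$.

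The noise models in both case studies of [1] have this form, with boxes $B_k$. Those studies also have uncertain dynamics, which we discuss in Sec. III-C.

### B. Componentwise and optimal deviation

Let $r_k=\max_{v\in B_k}\|\Sigma_k^{-1/2}v\|$. Under Asm. 1, the deviation in [1, Thm. 4] is
$$\delta_{\rm cw}=\sum_k\pi_k\big(2\Phi(r_k/2)-1\big).\tag{1}$$
Here we read the norm in that theorem in the whitened coordinates of each component, as the Cholesky step in its proof requires. We compare (1) with
$$\delta_*=\max_{\theta\in\Theta}\mathrm{TV}(p_\theta,\hat p)\le\delta_{\rm cw}.\tag{2}$$

The number $\delta_*$ is the smallest $\delta$ for which $\widehat{\mathbf M}$ is in a $(0,\delta)$-sub-simulation relation [1] with every $\mathbf M(\theta)$. Indeed, zero output deviation forces related states to be equal. A sub-probability coupling on the diagonal has mass at most $\int\min\{p_\theta,\hat p\}=1-\mathrm{TV}(p_\theta,\hat p)$. The coupling in [1] has exactly this mass before it is bounded componentwise, and its state mapping does not depend on $\theta$.

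The loss $\delta_*$ also occurs for an actual specification. For a maximizing $\theta$, the requirement $x_1\in f(x_0,u_0)+\{\hat p>p_\theta\}$ is less likely under $\mathbf M(\theta)$ than under $\widehat{\mathbf M}$ by exactly $\delta_*$.

### C. Problem statement

> **Problem 1:** Under Asm. 1, determine the largest possible ratio $\delta_{\rm cw}/\delta_*$ as a function of $d$ and $K$.

> **Problem 2:** Determine the corresponding ratio for a network of $N$ such systems over $H$ time steps.

## III. Lower Bounds on the Optimal Deviation

### A. General mixtures

Define
$$R_d(K)=\begin{cases}\sqrt{1+\log K},&d=1,\\ K^{1/4},&d=2,\\ \min\{d,K\}^{1/6}K^{1/3},&d\ge3.\end{cases}$$

**Theorem 1 (Limit on improvement):** Under Asm. 1,
$$\delta_*\ge c\,\frac{\delta_{\rm cw}}{R_d(K)}.$$
Moreover, $\delta_{\rm cw}\le46\,d^{1/6}K^{1/3}\delta_*$ for all $d$ and $K$.

The proof produces a reference density $\rho$ and numbers $z_k$ with $\delta_{\rm cw}/\delta_*\le16(\sum_kz_k)^{1/2}$. Roughly, $\rho$ must dominate $z_k$ times the $k$th Gaussian. We show that the Knothe map of $\rho$ then detects a shift of that Gaussian with strength $cz_k$, in every direction. Its $d$ coordinates serve as test functions for all components at once, which forces $\sum_kz_k^3\le Cd$. For $d\le2$ a stronger obstruction applies, because one density cannot dominate many essentially different Gaussians.

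### B. Structured mixtures

**Theorem 2 (Structured uncertainty):** Let Asm. 1 hold.

- (a) If the GMM is homoscedastic, then $\delta_{\rm cw}\le C\sqrt{\min\{d,K\}}\;\delta_*$.
- (b) If $B_k=\{v:\|\Sigma_k^{-1/2}v\|\le r_k\}$ for all $k$, then $\delta_{\rm cw}\le C\sqrt{1+\log K}\;\delta_*$ in every dimension.
- (c) If both conditions hold, then $\delta_{\rm cw}\le C\delta_*$.

The sets in (b) are the usual confidence ellipsoids for Gaussian means. In fixed dimension, a polynomial gap thus requires both unequal covariances and uncertainty sets whose shapes do not match those covariances.

### C. Scope of the assumption

Known weights are necessary. Two nearly identical components with uncertain weights make the ratio arbitrarily large.

Some uncertainty in the dynamics can be admitted. Suppose that, at a given $(x,u)$, a separate parameter adds a common offset from a set $\Gamma$, where $0\in\Gamma\subseteq\kappa B_k$ for all $k$. By concavity of $r\mapsto2\Phi(r/2)-1$, the componentwise bound grows by a factor of at most $1+\kappa$, while the optimal deviation does not decrease. Thms. 1 and 2 then hold with this extra factor. We make no sharpness claim when the common offset dominates.

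## IV. Sharpness for Subsystems and Networks

### A. Subsystem level

**Theorem 3 (Sharpness):** For all $d,K\ge1$ and $r\in(0,1]$, there is a model satisfying Asm. 1 with
$$\delta_{\rm cw}\ge\frac r6\qquad\text{and}\qquad\max_{\theta\in\Theta}\chi^2(p_\theta\|\hat p)\le\frac{Cr^2}{R_d(K)^2}.$$
In particular, $\delta_{\rm cw}\ge cR_d(K)\,\delta_*>0$. The rate in Thm. 2(a) is also attained for all $d$ and $K$.

Thms. 1 and 3 solve Prob. 1: the largest ratio is of order $R_d(K)$, uniformly in $d$ and $K$.

### B. Network level

Consider $N$ subsystems $x^i_{t+1}=f^i(x_t,u^i_t)+w^i_t$, where $x_t=[x^1_t;\ldots;x^N_t]$. Each has dimension $d$ and satisfies Asm. 1. The noises are independent and $\Theta=\prod_i\Theta^i$. Fix an initial state and a deterministic measurable controller, which may depend on the state history but not on $\theta$.

The largest loss over all measurable properties $A$ of $(x_1,\ldots,x_H)$ is
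$$\Lambda_*=\max_{\theta\in\Theta}\,\sup_A\big(\mathbb P_0(A)-\mathbb P_\theta(A)\big).$$
Composing (1) by [1, Thm. 1] and iterating over time bounds it by
$$\Lambda_{\rm cw}=1-\prod_{i=1}^N(1-\delta^i_{\rm cw})^H.$$

**Theorem 4 (Networks):** In this setting,
$$\Lambda_*\le\Lambda_{\rm cw}\le C\sqrt{NH}\,R_d(K)\,\Lambda_*.$$
For all $N,H,d,K\ge1$, there are noise models with $\Lambda_{\rm cw}\ge c$ and $\Lambda_*\le C/(\sqrt{NH}\,R_d(K))$.

## V. Case Studies

We now describe the models behind Thm. 3. Fix $r\in(0,1]$. Each model has $r_k=r$ for all $k$, so $\delta_{\rm cw}=2\Phi(r/2)-1\ge r/3$. For each, we specify a Gaussian density $g$ and bound
$$\mathcal Q=\max_{\theta\in\Theta}\int\frac{(p_\theta-\hat p)^2}{g}.$$
By Cauchy–Schwarz, $4\delta_*^2\le\mathcal Q$.

### A. Scalar noise on many scales

For $j=1,\ldots,J$ and $b=1,\ldots,2^j$, take a component with weight $2^{-j}/J$, mean $b2^{-j}$, and standard deviation $2^{-j}$. Its uncertainty interval is $[-r2^{-j},r2^{-j}]$. There are $2^{J+1}-2$ components. Errors on different scales are almost orthogonal, and for $g=\mathcal N(\cdot|0,4)$ we obtain
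$$\mathcal Q\le Cr^2/J.\tag{3}$$

### B. Regression modes with uncertain intercepts

Let $n\in\{1,2\}$ and $d=n+1$. For $a\in\{1,\ldots,L\}^n$ and $b\in\{1,\ldots,L\}$, take as a component the law of
$$[\,a^\top Y+b+Z;\;Y\,],$$
where $Y\in\mathbb R^n$ and $Z\in\mathbb R$ are independent standard Gaussians. All $L^{n+1}$ components have the same weight and the same uncertainty set $[-r,r]e_1$. The first coordinate has conditional variance $1$, so $r_k=r$. For $g(x,y)=\mathcal N(x|0,32L^2)\,\mathcal N(y|0,I)$ we obtain
$$\mathcal Q\le Cr^2/L^n.\tag{4}$$
The components are thin slabs that cross one another, and no choice of intercept errors prevents cancellation. This gives the exponents $1/4$ and $1/3$.

### C. Several noise channels

Let $3m\le d$, and split the first $3m$ coordinates into $m$ blocks of size three. To draw the noise, select one block uniformly at random. Draw that block from its own copy of Model B with $n=2$, and draw the other blocks independently from the density $g$ of Model B. Any remaining coordinates are independent standard Gaussians.

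This GMM has $mL^3$ components. As reference density, take the product of $m$ copies of $g$ and the remaining standard Gaussian factors. Then
$$\mathcal Q\le Cr^2/(mL^2).\tag{5}$$

## VI. Conclusion

For GMM noise with independently uncertain means and known weights, covariances, and dynamics, the componentwise bound of [1] can be improved by a factor of order $R_d(K)$ in the worst case, and never by more. For homoscedastic mixtures with confidence ellipsoids, it is already optimal up to a constant. We have not optimized the constants, so the rates are informative mainly for large mixtures. Sharp rates for uncertain covariances are not addressed here.

## Appendix

### A. Proof of Thm. 1

We may assume $\delta_{\rm cw}>0$. A *dipole* is a function
$$h=\frac{\mathcal N(\cdot|\mu+v,\Sigma)-\mathcal N(\cdot|\mu,\Sigma)}{\beta},\qquad\beta=\|\Sigma^{-1/2}v\|\in(0,1].$$
A density is *smoothed* if it is the convolution of a probability measure with $\phi_\tau=\mathcal N(\cdot|0,\tau I)$ for some $\tau>0$. We establish three lemmas.

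**Lemma 1 (Factorization):** There are a smoothed density $\rho$, at most $K$ dipoles $h_k$, and numbers $z_k>0$ such that
$$z_k\int\frac{h_k^2}{\rho}\le1\quad\text{for all }k,\tag{6}$$
$$\sum_kz_k\Big(\int\psi h_k\Big)^2\le\int\psi^2\rho\quad\text{for all }\psi\in L^2(\rho),\tag{7}$$
$$\delta_{\rm cw}\le16\,\delta_*\Big(\sum_kz_k\Big)^{1/2}.\tag{8}$$
If the GMM is homoscedastic, the dipoles share one covariance.

*Proof.* We only use the indices with $r_k>0$. By convexity, there is $v_k\in B_k$ with $\|\Sigma_k^{-1/2}v_k\|=\min\{1,r_k\}$. Put
$$G_k=\pi_k\big(\mathcal N(\cdot|\mu_k+v_k,\Sigma_k)-\mathcal N(\cdot|\mu_k,\Sigma_k)\big).$$
Since $\Theta$ is a product, the sum of any subset of the $G_k$ equals $p_\theta-\hat p$ for some $\theta\in\Theta$. Hence $\int|\sum_ks_kG_k|\le4\delta_*$ for all signs $s_k$, and by convexity for all $s_k\in[-1,1]$.

Grothendieck's theorem [8, Thm. 2.1] states the following. If $X,X'$ are compact and $\mathcal B$ is a bounded real bilinear form on $C(X)\times C(X')$, then there are probability measures $\rho_0$ on $X$ and $\lambda$ on $X'$ with
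$$|\mathcal B(\psi,s)|\le K_G\|\mathcal B\|\,\|\psi\|_{L^2(\rho_0)}\|s\|_{L^2(\lambda)},\qquad K_G<2.$$
Apply this to $\mathcal B(\psi,s)=\sum_ks_k\int\psi G_k$, where $X$ is the one-point compactification of $\mathbb R^d$ and $X'$ is the index set. As $G_k\ne0$, the numbers $\delta_*$, $\lambda_k$, and $\rho_0(\mathbb R^d)$ are positive. For continuous $\psi$ vanishing at infinity, we may replace $\rho_0$ by its normalized restriction to $\mathbb R^d$. The choice $s_k=\lambda_k^{-1}\int\psi G_k$ then gives
$$\sum_k\lambda_k^{-1}\Big(\int\psi G_k\Big)^2\le64\,\delta_*^2\int\psi^2\,d\rho_0.\tag{9}$$

Choose $\tau>0$ so small that, for all $k$,
$$\beta_k:=\|(\Sigma_k+\tau I)^{-1/2}v_k\|\ge\tfrac12\min\{1,r_k\}.$$
Then $\beta_k\le1$, and $G_k*\phi_\tau=\pi_k\beta_kh_k$ for a dipole $h_k$ with covariance $\Sigma_k+\tau I$. Set
$$\rho=\rho_0*\phi_\tau,\qquad z_k=\frac{\pi_k^2\beta_k^2}{64\,\delta_*^2\lambda_k}.$$
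For continuous, compactly supported $\psi$, apply (9) to $\psi*\phi_\tau$ and use $(\psi*\phi_\tau)^2\le\psi^2*\phi_\tau$. This gives (7) for such $\psi$.

Next take $\psi=\zeta h_k/\rho$, where $0\le\zeta\le1$ is a continuous, compactly supported cutoff. We get $z_k\int\zeta h_k^2/\rho\le1$, and $\zeta\uparrow1$ yields (6). Thus $\psi\mapsto\int\psi h_k$ is continuous on $L^2(\rho)$, and (7) extends by density.

Finally,
$$\delta_{\rm cw}\le\sum_k\pi_k\min\{1,r_k\}\le2\sum_k\pi_k\beta_k=16\,\delta_*\sum_k\sqrt{\lambda_kz_k},$$
and Cauchy–Schwarz gives (8). ∎

A smoothed density $\rho$ has positive continuous marginals. Let $\rho_i$ be the conditional density of $x_i$ given $x_1,\ldots,x_{i-1}$. The *Knothe map* $T=(T_1,\ldots,T_d)$ is
$$T_i(x)=\Phi^{-1}\Big(\int_{-\infty}^{x_i}\rho_i(s|x_1,\ldots,x_{i-1})\,ds\Big).$$
It sends $\rho$ to the standard Gaussian. Each $T_i$ depends only on $x_1,\ldots,x_i$ and is continuously differentiable in $x_i$, with $\phi(T_i)\,\partial_iT_i=\rho_i>0$. Therefore
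$$\log\rho=-\tfrac d2\log2\pi-\tfrac12\|T\|^2+\sum_i\log\partial_iT_i.\tag{10}$$

**Lemma 2 (Transport):** Let $\rho$ be smoothed, and let $h$ be a dipole with $Q=\int h^2/\rho<\infty$. Then
$$Q\ge\frac1{14}\qquad\text{and}\qquad\Big\|\int Th\Big\|\ge\frac1{23\,Q}.$$

*Proof.* Let $\nu=\int_0^1\mathcal N(\cdot|\mu+sv,\Sigma)\,ds$, so that $\beta h=-v^\top\nabla\nu$. The density $\rho$ is bounded above, and bounded below by a multiple of a Gaussian. Hence $D=\mathrm{KL}(\nu\|\rho)$ is finite.

*Step 1: $Q$ controls $D$.* Center, whiten, and rotate the coordinates so that $v$ becomes $\beta e_1$. In the new coordinates $\xi$, the density $\nu$ is a product of standard Gaussians and a first factor $\nu_1$. This factor is the density of $Z+U$, where $Z$ is standard normal and $U$ is independent and uniform on $[-\beta/2,\beta/2]$. We have $h/\nu=-(\log\nu_1)'(\xi_1)$ and
$$-(\log\nu_1)''(\xi_1)=1-\operatorname{Var}(U\mid Z+U=\xi_1)\ge\tfrac34.$$
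Since $\nu_1$ is even, $|h/\nu|\ge\frac34|\xi_1|$. Since $\nu_1\le\frac12$, we also have $\mathbb E_\nu\log|\xi_1|\ge\frac12\int_{-1}^1\log|s|\,ds=-1$. Jensen's inequality gives
$$\log Q=\log\mathbb E_\nu\Big[\Big(\frac h\nu\Big)^2\frac\nu\rho\Big]\ge D-2-2\log\tfrac43\ge D-2.58.\tag{11}$$
As $D\ge0$, this proves $Q\ge1/14$.

*Step 2: The averaged Jacobian.* The variational inequality for relative entropy gives
$$\tfrac14\mathbb E_\nu\|T\|^2\le D+\log\int e^{\|T\|^2/4}\rho<\infty.$$
For every unit vector $u$, convexity of Fisher information gives $\int(u^\top\Sigma^{1/2}\nabla\nu)^2/\nu\le1$. We can therefore define the matrices
$$M_{ij}=-\int T_i\,\partial_j\nu,\qquad A=M\Sigma^{1/2}.$$
By Cauchy–Schwarz, $|(Au)_i|^2\le\mathbb E_\nu T_i^2$ for every unit $u$. This bounds the norm of each row of $A$, so the Frobenius norm satisfies
$$\|A\|_F^2\le\mathbb E_\nu\|T\|^2.\tag{12}$$

For $j>i$, the function $T_i$ does not depend on $x_j$, so $M_{ij}=0$. On almost every line parallel to $e_i$, both $T_i\nu$ and $T_i\partial_i\nu$ are integrable. On such a line, $T_i\nu$ tends to zero along some sequences $x_i\to\pm\infty$. Integration by parts and monotone convergence give $M_{ii}=\mathbb E_\nu\partial_iT_i>0$. Since $M$ is triangular, Jensen's inequality yields
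$$\sum_i\mathbb E_\nu\log\partial_iT_i\le\log\det M.\tag{13}$$

*Step 3: $D$ controls every singular value of $A$.* The covariance of $\nu$ is $\Sigma+vv^\top/12$, whose determinant is at most $\frac{13}{12}\det\Sigma$. Gaussians maximize entropy for a given covariance, so
$$-\mathbb E_\nu\log\nu\le\tfrac d2\log(2\pi e)+\tfrac12\log\det\Sigma+\tfrac12\log\tfrac{13}{12}.$$
Combine this with (10), (12), and (13). Writing $\sigma_i$ for the singular values of $A$, we obtain
$$D+\tfrac12\log\tfrac{13}{12}\ge\tfrac12\|A\|_F^2-\tfrac d2-\log\det A=\sum_{i=1}^d\Big(\frac{\sigma_i^2-1}2-\log\sigma_i\Big).$$
Every summand is nonnegative. Keeping only the one for $\sigma_{\min}$ and using (11),
$$-\log\sigma_{\min}\le\log Q+2.58+\tfrac12+\tfrac12\log\tfrac{13}{12}\le\log(23\,Q).$$
Finally, $\int Th=Mv/\beta=A\,\Sigma^{-1/2}v/\beta$ is the image of a unit vector under $A$. Its norm is therefore at least $\sigma_{\min}$. ∎

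For a closed solid ellipsoid $E$, let $\frac12E$ be its dilation by $\frac12$ about its center. Call $E$ and $E'$ *close* if $\frac12E\subseteq E'$ and $\frac12E'\subseteq E$. This relation is affine invariant.

**Lemma 3 (Packing):** Let $\rho$ be a probability density, let $t>0$, and let $\mathcal E$ be a finite family of ellipsoids, no two of which are close. Suppose that, for each $E\in\mathcal E$, we have $\rho\ge t/|E|$ on at least half of the volume of $\frac12E$. Then $\#\mathcal E\le C_dt^{-d}$.

*Proof.* For points $x_0,\ldots,x_d\in\mathbb R^d$, put $a_i=x_i-x_0$ and $V=|\det(a_1,\ldots,a_d)|$. For measurable $\Omega$ and $\eta>0$,
$$\big|\{(x_0,\ldots,x_d)\in\Omega^{d+1}:V\le\eta\}\big|\le d\,2^d\eta\,|\Omega|^d.\tag{14}$$
Up to the constant, this estimate is due to Gressman [11]. We include a short proof.

Tuples with $V=0$ form a null set. At the cost of a factor $d$, assume that $a_1,\ldots,a_{d-1}$ span the largest $(d-1)$-volume $W$ among all choices of $d-1$ of the $a_i$, with $W=1$ if $d=1$. Write $a_d=\sum_{i<d}\alpha_ia_i+s\mathbf n$, where $\mathbf n$ is a unit normal to their span. Replacing $a_i$ by $a_d$ gives volume at least $|\alpha_i|W$, so $|\alpha_i|\le1$. Moreover, $|s|=V/W\le\eta/W$. Given the other $d$ points, $x_d$ thus lies in a set of volume $2^d\eta$. This proves (14).

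For $j\in\mathbb Z$, let $\mathcal E_j=\{E\in\mathcal E:2^j\le|E|<2^{j+1}\}$ and $\Omega_j=\{\rho\ge t2^{-j-1}\}$. Summing a geometric series under the integral gives
$$\sum_j2^{-j}|\Omega_j|\le4/t.\tag{15}$$
For $E\in\mathcal E_j$, the set $A_E=E\cap\Omega_j$ has volume at least $2^{j-d-1}$. Call a tuple in $A_E^{d+1}$ *good for $E$* if $V>|A_E|/(d2^{d+1})$. By (14), these tuples have measure at least $\frac12|A_E|^{d+1}\ge c_d2^{j(d+1)}$. Their simplices lie in $E$, so they satisfy $c_d2^j\le V\le d!\,2^{j+1}$.

A given tuple is good for at most $C_d$ members of $\mathcal E_j$. To see this, map it affinely to the vertices of the standard simplex. Those members become ellipsoids that contain this simplex and have volume at most $C_d$. Such ellipsoids form a compact family, since their centers are bounded and their semi-axes are bounded above and below. Every ellipsoid has a neighborhood whose members are pairwise close. A finite cover by such neighborhoods proves the claim.

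Counting good tuples and applying (14) to $\Omega_j$, we get
$$\#\mathcal E_j\cdot c_d2^{j(d+1)}\le C_d2^j|\Omega_j|^d.$$
Hence $\#\mathcal E_j\le C_d(2^{-j}|\Omega_j|)^d$. Summing over $j$ and using (15) completes the proof. ∎

We now prove the theorem by bounding $\sum_kz_k$ in (8).

*Arbitrary dimension.* Lem. 2 and (6) give $z_k\le14$ and $\|\int Th_k\|\ge z_k/23$. Apply (7) to $T_1,\ldots,T_d$, each of which has unit norm in $L^2(\rho)$, and add the results. This gives
$$\sum_kz_k^3\le23^2d.$$
By Hölder's inequality,
$$\sum_kz_k\le\min\{14K,\ (23^2d)^{1/3}K^{2/3}\}.$$
Since $16\cdot23^{1/3}<46$, (8) yields both the explicit bound and the case $d\ge3$.

*Dimensions one and two.* Each dipole $h_k$ has an ellipsoid $E_k$ on which $h_k\ge c_d/|E_k|$. By affine invariance, it suffices to check this for $\mu=0$, $\Sigma=I$, and $v=\beta e_1$. On the unit ball about $2e_1$ we then have
$$h(x)=\mathcal N(x|0,I)\,\frac{e^{\beta x_1-\beta^2/2}-1}{\beta}\ge\mathcal N(x|0,I)\Big(x_1-\frac\beta2\Big)\ge c_d.$$

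Choose a maximal subfamily $\{E_l\}$ in which no two ellipsoids are close. Assign each $k$ to one $l$ such that $E_k$ is close to $E_l$. Let $Z_l$ be the sum of the $z_k$ assigned to $l$.

Fix $l$, and put $F=\frac12E_l$ and $I_F=\int_F1/\rho<\infty$. For $k$ assigned to $l$, we have $F\subseteq E_k$ and $|E_k|\le4^d|F|$, so $h_k\ge c_d/|F|$ on $F$. Applying (7) to $\psi=\mathbf 1_F/\rho$ gives
$$Z_l\,(c_dI_F/|F|)^2\le I_F.$$
The average of $1/\rho$ over $F$ is therefore at most $C_d|F|/Z_l$. By Markov's inequality, $\rho\ge c_dZ_l/|E_l|$ on at least half of $F$.

Lem. 3 now shows that $\#\{l:Z_l\ge t\}\le C_dt^{-d}$ for every $t>0$. The $j$th largest $Z_l$ is thus at most $C_dj^{-1/d}$, and
$$\sum_kz_k\le C_d\sum_{j=1}^Kj^{-1/d}.$$
This is at most $C(1+\log K)$ for $d=1$ and at most $C\sqrt K$ for $d=2$. Together with (8), this proves Thm. 1. ∎

### B. Proof of Thm. 2

(a) The dipoles of Lem. 1 share a covariance $\Sigma$. Define the unit vectors $u_k=\Sigma^{-1/2}v_k/\beta_k$ and the functions $\psi_j(x)=\exp(\mathrm i(\Sigma^{-1/2}x)_j)$. Since $\beta_k\le1$,
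$$\Big|\int\psi_jh_k\Big|=\frac{2e^{-1/2}}{\beta_k}\,\Big|\sin\frac{\beta_ku_{kj}}2\Big|\ge\frac{|u_{kj}|}2.$$
Apply (7) to the real and imaginary parts of $\psi_j$ and sum over $j$. This gives $\sum_kz_k\le4d$. We also have $\sum_kz_k\le14K$, so (8) proves the claim.

(b) Project the noise onto its first coordinate. With $s_k^2=(\Sigma_k)_{11}$, the set $B_k$ projects onto $[-r_ks_k,r_ks_k]$. The resulting scalar model satisfies Asm. 1 and has the same $\delta_{\rm cw}$. Its optimal deviation is at most $\delta_*$, because projection does not increase total variation. Now apply Thm. 1 with $d=1$.

(c) Apply (a) to the scalar model from (b). ∎

### C. Proof of Thm. 3

We use the Fourier transform $\mathcal Fq(\omega)=\int e^{-\mathrm i\omega x}q(x)\,dx$ and the bound $|\phi'(s)|\le e^{-s^2/4}$.

**Lemma 4:** Let $\sigma>0$, $r\in(0,1]$, and $|t_b|\le r\sigma$ for $b=1,\ldots,L$. Then $S(\omega)=\sum_be^{-\mathrm i\omega b\sigma}(e^{-\mathrm i\omega t_b}-1)$ satisfies
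$$\int\frac{|S(\omega)|^2}{\omega^2}\,e^{-\sigma^2\omega^2/2}\,d\omega\le CLr^2\sigma.$$

*Proof.* Let $q_b$ be $\operatorname{sign}(t_b)$ times the indicator of the interval between $b\sigma$ and $b\sigma+t_b$, and let $q=\sum_bq_b$. Then $S=-\mathrm i\omega\,\mathcal Fq$, so the integral equals
$$\frac{\sqrt{2\pi}}\sigma\iint q(s)q(s')\,e^{-(s-s')^2/(2\sigma^2)}\,ds\,ds'.$$
This is at most $\sqrt{2\pi}\,r^2\sigma\sum_{b,b'}e^{-\max\{|b-b'|-2,\,0\}^2/2}\le CLr^2\sigma$. ∎

In each model below, fix $\theta\in\Theta$ and put $\Delta=p_\theta-\hat p$.

*Model A.* Write $\Delta=J^{-1}\sum_j\Delta_j$, where $\Delta_j$ collects the components of scale $\sigma_j=2^{-j}$. Then $\mathcal F\Delta_j=\sigma_je^{-\sigma_j^2\omega^2/2}S_j$, where $S_j$ is as in Lem. 4 with $L=2^j$ and $\sigma=\sigma_j$. By Cauchy–Schwarz,
$$\Big|\sum_j\mathcal F\Delta_j\Big|^2\le\Big(\sum_j\sigma_j^2\omega^2e^{-\sigma_j^2\omega^2/2}\Big)\sum_j\frac{|S_j|^2}{\omega^2}e^{-\sigma_j^2\omega^2/2}.$$
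The first factor is a dyadic sum that is bounded uniformly in $\omega$ and $J$. Lem. 4 and Plancherel's theorem give $\int\Delta^2\le Cr^2/J$. This bounds the contribution of $[-4,4]$ to $\int\Delta^2/g$.

All admissible means lie in $[-2,2]$. For $|x|\ge4$, the mean value theorem therefore gives $|\Delta_j(x)|\le r2^je^{-4^jx^2/16}$. Summing over $j\ge1$ yields $|\Delta(x)|\le CrJ^{-1}e^{-x^2/4}$. Since $1/g\le Ce^{x^2/8}$, this region contributes at most $Cr^2/J^2$. This proves (3).

*Model B.* Write $\Delta(x,y)=\mathcal N(y|0,I)\,\Delta_y(x)$. Then
$$\mathcal F\Delta_y(\omega)=L^{-n-1}e^{-\omega^2/2}\sum_ae^{-\mathrm i\omega a^\top y}S_a(\omega),$$
where each $S_a$ is as in Lem. 4 with $\sigma=1$. For $Y'\sim\mathcal N(\cdot|0,2I)$,
$$\mathbb E\Big|\sum_ae^{-\mathrm i\omega a^\top Y'}S_a\Big|^2=\sum_{a,a'}e^{-\omega^2\|a-a'\|^2}S_a\overline{S_{a'}}\le\Big(1+\frac{\sqrt\pi}{|\omega|}\Big)^n\sum_a|S_a|^2.$$
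The inequality bounds the symmetric matrix by its largest row sum and uses $\sum_{j\in\mathbb Z}e^{-\omega^2j^2}\le1+\sqrt\pi/|\omega|$.

Because $n\le2$, the function $\omega^2(1+\sqrt\pi/|\omega|)^ne^{-\omega^2/2}$ is bounded. This is the step that fails above dimension three. Plancherel's theorem and Lem. 4 give
$$\mathbb E\int\Delta_{Y'}(x)^2\,dx\le CL^{-2n-2}\cdot L^n\cdot Lr^2=Cr^2L^{-n-1}.\tag{16}$$

By the choice of $g$,
$$\int\frac{\Delta^2}g\le CL\int\mathcal N(y|0,I)\int\Delta_y(x)^2\,e^{x^2/(64L^2)}\,dx\,dy.$$
All admissible conditional means have absolute value at most $m_y=L(2+\sum_i|y_i|)$. We split the inner integral at $|x|=2m_y$.

- For $|x|\le2m_y$, we have $x^2/(64L^2)\le\frac12+\frac14\|y\|^2$. Moreover, $\mathcal N(y|0,I)e^{\|y\|^2/4}=2^{n/2}\mathcal N(y|0,2I)$. By (16), this region contributes at most $Cr^2L^{-n}$.
- For $|x|>2m_y\ge4L$, the mean value theorem gives $|\Delta_y(x)|\le re^{-x^2/16}$. This region contributes at most $CLr^2\int_{|x|>4L}e^{-7x^2/64}\,dx\le Cr^2L^{-n}$.

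This proves (4).

*Model C.* Let $\bar g$ be the product reference density, and let $\Delta^{(j)}$ be the density difference in the $j$th copy of Model B. Writing $x^{(j)}$ for the $j$th block,
$$\frac{\Delta}{\bar g}(x)=\frac1m\sum_{j=1}^m\frac{\Delta^{(j)}}g\big(x^{(j)}\big).$$
Under $\bar g$, the summands are independent and have mean zero. Their variances add, so (4) implies (5).

*Choice of parameters.* For $K\le2$, we have $R_d(K)\le2$. It then suffices to take one standard Gaussian with $B_1=[-r,r]e_1$, for which $\chi^2\le e^{r^2}-1\le2r^2$. For $K\ge3$, put $K'=K-1$ and use:

- for $d=1$, Model A with $J=\lfloor\log_2(K'+2)\rfloor-1$;
- for $d=2$, Model B with $n=1$ and $L=\lfloor\sqrt{K'}\rfloor$;
- for $d\ge3$, Model C with $m=\min\{\lfloor d/3\rfloor,K'\}$ and $L=\lfloor(K'/m)^{1/3}\rfloor$.

Each model has at most $K'$ components, and (3)–(5) give $\mathcal Q\le Cr^2/R_d(K)^2$.

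Now halve all weights and add the reference Gaussian as one more component, with weight $\frac12$ and uncertainty set $\{0\}$. The new model has $\delta_{\rm cw}\ge r/6$. Its nominal density is at least half the reference density, so $\chi^2(p_\theta\|\hat p)\le\mathcal Q/2$. The bound on the ratio follows from $\mathrm{TV}\le\frac12\sqrt{\chi^2}$.

*Homoscedastic case.* Take $m=\min\{d,K\}$ equally weighted standard Gaussians with $B_k=[-r,r]e_k$. Then $\hat p$ is standard Gaussian and $\delta_{\rm cw}\ge r/3$. The independence argument for Model C gives $\chi^2(p_\theta\|\hat p)\le(e^{r^2}-1)/m$. Hence $\delta_{\rm cw}\ge c\sqrt m\,\delta_*$. ∎

### D. Proof of Thm. 4

The map $(w_0,\ldots,w_{H-1})\mapsto(x_1,\ldots,x_H)$ is a bimeasurable bijection that does not depend on $\theta$. Therefore
$$\Lambda_*=\max_{\theta\in\Theta}\mathrm{TV}\Big(\bigotimes_i(p^i_{\theta^i})^{\otimes H},\ \bigotimes_i(\hat p^i)^{\otimes H}\Big).$$
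Coupling the factors independently gives $\Lambda_*\le\Lambda_{\rm cw}$.

Kontorovich [13, Thm. 1] proves that
$$\mathrm{TV}\Big(\bigotimes_jP_j,\bigotimes_jQ_j\Big)\ge0.17\min\Big\{1,\Big(\sum_j\mathrm{TV}(P_j,Q_j)^2\Big)^{1/2}\Big\}$$
for distributions on finite sets. This extends to densities by mapping each factor to the indicator of $\{P_j>Q_j\}$.

Choose each $\theta^i$ to attain $\delta^i_*$, and put $s=(H\sum_i(\delta^i_*)^2)^{1/2}$. Then $\Lambda_*\ge0.17\min\{1,s\}$. By Thm. 1 and Cauchy–Schwarz,
$$\Lambda_{\rm cw}\le\min\Big\{1,\,H\sum_i\delta^i_{\rm cw}\Big\}\le\min\big\{1,\,C\sqrt{NH}\,R_d(K)\,s\big\}\le C\sqrt{NH}\,R_d(K)\,\Lambda_*.$$

For sharpness, give every subsystem the model of Thm. 3 with $r=1/(NH)$. Then $\Lambda_{\rm cw}\ge1-e^{-1/6}$. Pinsker's inequality, additivity of relative entropy, and $\mathrm{KL}\le\chi^2$ give
$$\Lambda_*^2\le\frac{NH}2\cdot\frac{Cr^2}{R_d(K)^2}\le\frac C{NH\,R_d(K)^2}.$$
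This proves Thm. 4. ∎
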